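# Harmonic Delays for Multiband Unlimited Sensing:

Claude

*Autonomous unpublished manuscript*

## Dynamic Range, Construction and Converse

**Abstract**

A multiband signal can be acquired below the Nyquist rate by folding it once and sampling the result in $L$ delayed channels. Guo, Shtendel and Bhandari analysed this architecture for equally spaced delays. We ask how large an input can be unfolded from $B$-bit samples when the delays are free. Our signals are real, have finite energy, and occupy $K$ known bands of equal width away from zero frequency. Each channel runs at the rate of one band. For $L>K$ with $L\equiv1\pmod K$, we construct delays from a harmonic progression that unfold a dynamic range of order $2^{B(2L-K-1)/(2K)}$. This is optimal up to a constant factor among all short bursts of delays, for any carriers. It is also optimal among all delays that must serve every choice of carriers in a sufficiently wide range. With $K+1$ channels the optimal range therefore grows faster than $2^{B/2}$, for every $K$. The earlier sampling condition covers only $O(2^{B/K})$, and with its equally spaced delays no decoder exceeds $O(2^{B/(\sqrt{2K}-1/2)})$. The construction amplifies noise between bursts, by a factor that we show is necessary for a burst of optimal range. Constants depend on $K$, $L$ and the ratio of the highest frequency to the bandwidth.

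**Keywords** Delay design, dynamic range, integer filters, modulo sampling, multiband signals, periodic nonuniform sampling.

## 1 Introduction

The sampling rate that a signal requires is set by the measure of its spectrum [2]. The number of bits per sample is set by the ratio of its largest values to the detail that must be kept. Sub-Nyquist sampling reduces the first cost and modulo folding addresses the second. This paper studies how much amplitude can be recovered when the two are combined.

**Multiband Sampling.** We consider real signals

$$g(t)=\sum_{k=1}^{K}\varphi_k(t)e^{\jmath\omega_kt},\tag{1}$$

where $K$ is even, the carriers $\omega_k$ are symmetric about zero, and each $\varphi_k\in\mathbf L_2$ is bandlimited to $[-\Omega,\Omega]$. Such signals can be recovered from delayed channels of period $T=\pi/\Omega$ [3]. With $L$ channels, the total rate is $\gamma=L/K$ times the Landau rate.

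**Folding Before Sampling.** In unlimited sensing [4], the input is replaced by $\mathscr M_\lambda(g)$, its representative modulo $2\lambda$ in $[-\lambda,\lambda)$. Guo, Shtendel and Bhandari [1] connect one folding circuit to $L$ channels with delays $0,T_d,\dots,(L-1)T_d$, and remove the folds by finite differences across channels. Put $W=\max_k|\omega_k|+\Omega$. The amplitude condition of their noiseless theorem [1, Thm. 1] amounts to

$$WT_d<1,\qquad \|g\|_\infty/\lambda\leqslant(WT_d)^{-(L-K)}.\tag{2}$$

Hence $K+1$ channels suffice at any amplitude if $T_d$ is small enough. Their perturbation analysis and experiments show that amplitude, channels and bits must be traded against one another, but they give no converse.

**Motivation and Related Work.** Shrinking the delays as the amplitude grows is the distinctive feature of [1]. At a fixed bit budget it raises three questions.

- Q1 Does another arrangement of the delays unfold larger signals?
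- Q2 What is the limit over all arrangements and all decoders?
- Q3 How much is lost by spacing the delays equally?

Earlier results mostly take the sampling instants as given. Difference methods are analysed in [4], [5], the latter treating irregular instants as jitter. A single-channel multiband method under additional spectral assumptions appears in [6]. Romanov and Ordentlich [7] unfold bandlimited signals by prediction at any rate above Nyquist. Romero and Shafkulovska [8] express stability as a shortest-vector problem, and prove it under an energy bound on each separated set of density above Nyquist. For Gaussian inputs, Ordentlich et al. [9] combine prediction with integer forcing [10].

Closer to our design question, Guo and Xia [11] recover a $d$-dimensional vector with $d+1$ modulo samplers by choosing an analog precoder. The architecture of [1] has no precoder and only one threshold, so any integer structure must come from timing. We know of no earlier determination of its best delays.

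**Contributions.** Let $Q\asymp2^B$ be the ratio of the threshold to the noise bound. We work with $T=\pi/\Omega$ and known, non-overlapping bands with $|\omega_k|>2\Omega$.

1. **Construction.** For $L=JK+1$, explicit delays unfold a range $\|g\|_\infty/\lambda$ of order $Q^{\gamma-(K+1)/(2K)}$ (Theorem 1). For $L=K+1$ they are $T/q,\ T/(q+1),\dots,T/(q+K)$, with an integer $q\asymp Q^{1/(2K)}$.
2. **Converse.** For every $L>K$, no short burst exceeds this order. Neither does any set of delays that must serve all carriers in a sufficiently wide range (Theorem 2 and Corollary 1).
3. **Equal spacing.** The amplitudes that satisfy (2) and can be unfolded are $O(\lambda Q^{\gamma-1})$. For $L=K+1$ and $WT_d\leqslant1$, equal spacing is strictly suboptimal under every decoder (Proposition 1).

**Table 1.** Exponent $e$ of the unfoldable range $2^{eB}$ with $L=K+1$ channels.

| Delays | General $K$ | $K=2$ | $K=6$ | $K=10$ |
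|---|---|---|---|---|
| Equally spaced, under (2) | $\leqslant1/K$ | $\leqslant1/2$ | $\leqslant1/6$ | $\leqslant1/10$ |
| Equally spaced, $WT_d\leqslant1$, any decoder | $\leqslant1/(\sqrt{2K}-\frac12)$ | $\leqslant2/3$ | $\leqslant0.338$ | $\leqslant0.252$ |
| Harmonic (optimal as in item 2) | $(K+1)/(2K)$ | $3/4$ | $7/12$ | $11/20$ |

**Notation.** We write $\widehat f(\omega)=\int f(t)e^{-\jmath\omega t}dt$. Positive constants $c,C$ may change from line to line, and depend only on $K,L,W$ unless stated otherwise. The symbol $\asymp$ denotes equality up to such constants. For a finite $X\subset\mathbb R$, let $V(X)=\prod_{x<x'}(x'-x)$, the product being over pairs in $X$. Divided differences satisfy the Hermite–Genocchi formula [12],

$$\phi[x_0,\dots,x_i]=\frac1{i!}\int\phi^{(i)}d\mu,\tag{3}$$

where $\mu$ is a probability measure on the convex hull of the nodes and depends only on them. We use Bernstein's inequality $\|f^{(i)}\|_\infty\leqslant W^i\|f\|_\infty$ without further comment.

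## 2 Unfolding with Harmonic Delays

**Signal and Sampling Model.** Rescale time so that $\Omega=\pi$ and $T=1$. Fix an even $K\geqslant2$, an integer $L>K$ and a frequency bound $W$. A spectrum $S=\bigcup_k[\omega_k-\pi,\omega_k+\pi]$ is *admissible* if its $K$ carriers are symmetric about zero, its bands have disjoint interiors, and $2\pi<|\omega_k|\leqslant W-\pi$. Let $\mathtt{MB}_S$ be the space of real $\mathbf L_2$ functions with spectrum in $S$. They tend to zero at infinity and satisfy $\|f\|_\infty\leqslant\sqrt K\|f\|_2$.

A set $\mathbf d\subset[0,1)$ of $L$ delays gives the sampling set $\Lambda=\mathbb Z+\mathbf d$ and the data

$$y(t)=\mathscr M_\lambda(g(t))+w(t),\qquad t\in\Lambda.$$

To *unfold* the data is to find $g+w$ on $\Lambda$. Recovering $g$ is then a linear problem, with noise gain

$$\mathsf G(S,\mathbf d)=\sup_{0\ne f\in\mathtt{MB}_S}\|f\|_2/\|f\|_{\ell_2(\Lambda)}.$$

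**Unfoldable Range.** Let $Q\geqslant3$ and $\delta=\lambda/Q$. Call $f\in\mathtt{MB}_S$ a *ghost* if $|\mathscr M_\lambda(f)|\leqslant\delta$ on all of $\Lambda$, although $|f|>\delta$ somewhere on $\Lambda$. Define

$$\mathsf D(S,\mathbf d,Q)=\inf\{\|f\|_\infty/\lambda:\ f\text{ is a ghost}\}\ \geqslant1.\tag{4}$$

This is the largest unfoldable range for noise $|w|\leqslant\delta/2$, up to a factor of two. Indeed, suppose two signals of amplitude below $\lambda\mathsf D/2$ give the same data. Their difference is not a ghost, so it is at most $\delta$ on $\Lambda$, and the unfolded data agree. Conversely, a ghost and the zero signal give the same data for suitable noise.

The same interpretation applies to rounding with step $2\lambda/2^B$. Unfolding is unique below amplitude $\lambda\mathsf D(S,\mathbf d,2^{B-1})/2$, while a ghost for $Q=2^{B+1}$ produces the all-zero output.

**Aliasing Matrices.** The set $E=\{\omega_k+\pi\}_k+2\pi\mathbb Z$ contains every band edge. For $\theta\notin E$, the intersection $S\cap(\theta+2\pi\mathbb Z)$ has exactly $K$ points, $\nu_1(\theta)<\dots<\nu_K(\theta)$.

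Let $\ell_1,\dots,\ell_K$ be real functionals, each the integral of a derivative against a finite measure on $[0,1]$. Put $u_i[n]=\ell_i(f(n+\cdot))$. Fourier inversion gives

$$\sum_nu_i[n]e^{-\jmath n\theta}=\sum_{k=1}^K[\mathbf M(\theta)]_{i,k}\,\widehat f(\nu_k(\theta)),\qquad[\mathbf M(\theta)]_{i,k}=\ell_i\big(e^{\jmath\nu_k(\theta)\,\cdot}\big).\tag{5}$$

If $\|\mathbf M^{-1}\|\leqslant C$ almost everywhere, then $f\mapsto u$ is a bijection from $\mathtt{MB}_S$ onto the real sequences in $(\ell_2)^K$, and $\|f\|_2\leqslant C\|u\|_2$. The solution for real $u$ is real because its conjugate is also a solution.

**Lemma 1.** *There is $\tau_0=\tau_0(K,W)\in(0,1)$ with the following property. Let $s\in\{0,1\}$ and $\ell_i(\phi)=\int\phi^{(i-s)}d\mu_i$, where $\mu_1,\dots,\mu_K$ are probability measures on $[0,\tau_0]$. Then $|\det\mathbf M|\geqslant1/2$ and $\|\mathbf M^{-1}\|\leqslant C$ off $E$, for every admissible $S$.*

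*Proof.* The entries of $\mathbf M$ are bounded and lie within $C\tau_0$ of $(\jmath\nu_k)^{i-s}$. The latter matrix has determinant of modulus at least $1$, since $|\nu_k|>\pi$ and $|\nu_k-\nu_{k'}|\geqslant2\pi$. □

We call $\mathbf d$ a *short burst* if its diameter is at most $\tau_0$.

**Harmonic Delays.** Equally spaced delays come with the integer filter $\Delta^K$, the $K$-th forward difference. The delays $1/(q+l)$ come with $K$ independent integer filters, all of which shrink a smooth signal by a factor of order $q^{K+1}$. Further channels are placed very close to these delays, at geometrically decreasing distances.

**Theorem 1.** *Let $L=JK+1$ with an integer $J\geqslant1$. There are $c_0>0$ and $q_0$, depending only on $K,L,W$, such that the following holds. Put $\rho=c_0Q$, and let $q\geqslant q_0$ be an integer with $q^{2K}\leqslant\rho$. With $\epsilon_r=1/(q\rho^r)$, take the delays*

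$$d_l=\frac1{q+l}\quad(0\leqslant l\leqslant K),\qquad d_{l,r}=(1+\epsilon_r)d_l\quad(1\leqslant l\leqslant K,\ 1\leqslant r<J).\tag{6}$$

*They form a short burst, and for every admissible $S$,*

$$\mathsf D\geqslant c\,q^{K+1}\rho^{J-1},\qquad\mathsf G\leqslant Cq^{2K-2}.\tag{7}$$

*In particular, for large $Q$, the choice $q=\lfloor\rho^{1/(2K)}\rfloor$ gives $\mathsf D\geqslant cQ^{\gamma-\frac{K+1}{2K}}$ and $\mathsf G\leqslant CQ^{\frac{K-1}K}$.*

*Proof.* We prove two estimates, and then use them to remove the folds from the finest scale to the coarsest.

Take $q_0\geqslant\max(K,1/\tau_0)$. Since $\epsilon_r\leqslant q^{-2K-1}$ for $r\geqslant1$, we have $d_l<d_{l,r}<d_{l-1}$. All delays thus lie in $I=[d_K,d_0]\subset[0,\tau_0]$. This interval has length at most $K/q^2$, and $d_0,\dots,d_K$ are at least $1/(4q^2)$ apart. No constant $C$ below depends on $c_0$.

**Shrinkage by Harmonic Differences.** Let $h\geqslant1$, $0\leqslant i\leqslant h$ and $\phi\in C^{2h+1}[0,1]$. If $i=h$, assume also that $\phi(0)=0$. We claim that, for $z\geqslant1$,

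$$\left|\sum_{l=0}^h(-1)^{h-l}\binom hl(z+l)^i\,\phi\Big(\frac1{z+l}\Big)\right|\leqslant\frac{C_h}{z^{h+1}}\max_{1\leqslant v\leqslant2h+1}\|\phi^{(v)}\|_{\mathbf L_\infty[0,1]}.\tag{8}$$

The model for this estimate is Halphen's classical identity $\partial_z^h[z^{h-1}\phi(1/z)]=(-1)^hz^{-h-1}\phi^{(h)}(1/z)$.

Write $\phi(t)=P(t)+t^i\chi(t)$, where $P$ is the Taylor polynomial of order $i$ at zero and

$$\chi(t)=\frac t{i!}\int_0^1(1-s)^i\phi^{(i+1)}(st)\,ds.$$

The polynomial $z^iP(1/z)$ has degree below $h$, so $\Delta^h$ annihilates it. The sum in (8) is therefore $\Delta^h[\chi(1/z)]$, which is an average of $\partial_z^h[\chi(1/z)]$ over $[z,z+h]$. By induction on $h$, this derivative is a linear combination of $z^{-h-v}\chi^{(v)}(1/z)$, $1\leqslant v\leqslant h$, with coefficients depending only on $h$. This proves (8).

**A Uniform Bound from Derivative Data.** The matrix $\mathbf M^{-1}$ may jump at the band edges, so (5) gives no direct bound in $\mathbf L_\infty$. We remove the jumps with the real polynomial

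$$p(z)=\prod_{k=1}^K(1+e^{\jmath\omega_k}z)=\sum_{v=0}^Kp_vz^v,\qquad p_0=1,\qquad\sum_v|p_v|\leqslant2^K.$$

For $f\in\mathtt{MB}_S$, let $\widetilde f(t)=\sum_vp_vf(t-v)$. We claim that, for probability measures $\mu_i$ on $[0,\tau_0]$,

$$\|\widetilde f\|_\infty\leqslant C\sup_{n\in\mathbb Z,\ 1\leqslant i\leqslant K}|u_i[n]|,\qquad u_i[n]=\int f^{(i)}(n+t)\,d\mu_i(t).\tag{9}$$

Apply Lemma 1 with $s=0$. Define $\widehat b_i(\nu_k(\theta))=p(e^{-\jmath\theta})[\mathbf M(\theta)^{-1}]_{k,i}$, and set $\widehat b_i=0$ elsewhere. By (5),

$$\widetilde f(t)=\sum_{i,n}u_i[n]\,b_i(t-n).\tag{10}$$

Between consecutive points of $E$, both $\mathbf M^{-1}$ and its derivative are bounded by $C$. On $E$, the factor $p(e^{-\jmath\theta})$ vanishes. Hence $\widehat b_i$ is supported in $[-W,W]$ and is Lipschitz on $\mathbb R$ with constant $C$. Plancherel and Cauchy–Schwarz give $\|b_i\|_1+\|b_i'\|_1\leqslant C$. Since $\sum_n|b_i(t-n)|\leqslant\|b_i\|_1+\|b_i'\|_1$, (9) follows.

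The filter $p$ cannot hide a fold. For a finitely supported integer sequence $a$,

$$\|p*a\|_{\ell_\infty}<1\implies a=0,\tag{11}$$

because $(p*a)[n]=a[n]$ at the first index where $a[n]\ne0$. This first-fold principle also underlies prediction-based unfolding [7].

**Folds at the Finest Scale.** Suppose $f\in\mathtt{MB}_S$ satisfies $\|f\|_\infty\leqslant A=c_1\lambda q^{K+1}\rho^{J-1}$ and

$$|f(t)-2\lambda m(t)|\leqslant\delta,\qquad m(t)\in\mathbb Z,\quad t\in\Lambda.$$

Since $f$ decays, $m$ is finitely supported. We show that $m=0$ if $c_0,c_1$ are small, so that $f$ is not a ghost. We repeatedly use $\delta q^{2K}\leqslant\delta\rho=c_0\lambda$. For $1\leqslant l\leqslant K$, define the fold differences

$$a_l^0[n]=m(n+d_l)-m(n+d_0),\qquad a_l^r[n]=m(n+d_{l,r})-m(n+d_l)\quad(1\leqslant r<J).$$

First let $J=1$, and consider the integer filters

$$\mathcal H_i\mathbf x=\sum_{l=0}^K(-1)^{K-l}\binom Kl(q+l)^ix_l,\qquad0\leqslant i<K.\tag{12}$$

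Apply (8) with $h=K$, $z=q$ and $\phi=f(n+\cdot)$. For $\mathbf m=(m(n+d_l))_l$ it gives

$$2\lambda|\mathcal H_i\mathbf m|\leqslant CAq^{-K-1}+C\delta q^{K-1}\leqslant C(c_1+c_0)\lambda<\lambda.\tag{13}$$

Thus every $\mathcal H_i\mathbf m$ is zero. The matrix of (12) is a Vandermonde matrix times an invertible diagonal matrix, so it has rank $K$. It annihilates constants, which therefore form its kernel. Hence $a^0=0$.

For $J\geqslant2$, put $\epsilon=\epsilon_{J-1}$ and $\phi(t)=f(n+(1+\epsilon)t)-f(n+t)$. Then $\phi(0)=0$, and the derivatives required in (8) are at most $C\epsilon A=Cc_1\lambda q^K$. Apply (8) with $h=K-1$ and $z=q+1$. As in (13), we obtain

$$\sum_{l=1}^K(-1)^{K-l}\binom{K-1}{l-1}(q+l)^i\,a_l^{J-1}[n]=0,\qquad0\leqslant i\leqslant K-1.$$

This square system is invertible. In both cases, then, $a^{J-1}=0$.

**From One Scale to the Next.** Each scale resolves the ambiguity of the next, as in temporal phase unwrapping [13]. Suppose $a^r=0$ for some $r\geqslant1$. Put $\eta=\delta q^2\rho^r$ and

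$$F_n(t)=\frac{f(n+(1+\epsilon_r)t)-f(n+t)}{\epsilon_rt}=\int_0^1f'(n+(1+s\epsilon_r)t)\,ds.$$

At $t=d_1,\dots,d_K$ the numerator has modulus at most $2\delta$, so $|F_n(d_l)|\leqslant C\eta$. The spacing of the nodes gives $|F_n[d_1,\dots,d_i]|\leqslant C\eta q^{2i-2}$.

By (3), this divided difference is the integral of $f^{(i)}(n+\cdot)$ against a positive measure on $I$. That measure does not depend on $n$ and has mass at least $1/(i-1)!$. Therefore (9) yields

$$\|\widetilde f\|_\infty\leqslant C\eta q^{2K-2}.\tag{14}$$

The mean of $\widetilde f'$ over $n+[d_l,d_{l,r}]$ equals $\sum_vp_vF_{n-v}(d_l)$, which has modulus at most $C\eta$. This interval is shorter than $q^{-2K}$, so (14) gives $|\widetilde f'(n+d_l)|\leqslant C\eta$.

Now interpolate $\widetilde f'(n+\cdot)$ at $d_1,\dots,d_K$. On $I$, the Lagrange polynomials are bounded by $C$, and the remainder is at most $Cq^{-2K}\|\widetilde f\|_\infty$. Hence $|\widetilde f'|\leqslant C\eta$ on all of $n+I$.

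The two delays that define $a_l^{r-1}$ lie in $I$ and are at most $Kq^{-2}\rho^{1-r}$ apart. It follows that

$$2\lambda\,|(p*a_l^{r-1})[n]|\leqslant C\eta q^{-2}\rho^{1-r}+2^{K+1}\delta\leqslant Cc_0\lambda<\lambda.$$

By (11), $a^{r-1}=0$. Descending in $r$ gives $a^0=0$.

**The Common Offset.** We now know that $m$ is constant on each burst $n+\mathbf d$. Call its value $m_0[n]$. Divided differences of positive order annihilate constants, so

$$|f[n+d_0,\dots,n+d_i]|\leqslant C\delta q^{2i},\qquad1\leqslant i\leqslant K.$$

By (3) and (9), $\|\widetilde f\|_\infty\leqslant C\delta q^{2K}$. Evaluating $\widetilde f$ at $n+d_0$ gives $2\lambda|(p*m_0)[n]|\leqslant Cc_0\lambda<\lambda$. Thus $m_0=0$ by (11), which proves the bound on $\mathsf D$.

Finally, take $u_i[n]=f[n+d_1,\dots,n+d_i]$ for $1\leqslant i\leqslant K$. Lemma 1 with $s=1$ gives $\|f\|_2\leqslant C\|u\|_2\leqslant Cq^{2K-2}\|f\|_{\ell_2(\Lambda)}$ for all $f\in\mathtt{MB}_S$. □

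**Decoding with $K+1$ Channels.** The proof gives a decoder that needs no search. Let $\|g\|_\infty\leqslant c_1\lambda q^{K+1}$ and $|w|\leqslant\delta$. Write $x_l[n]$ and $y_l[n]$ for the values of $g+w$ and $y$ at $n+d_l$.

1. By the estimates in (13), $\mathcal H_i\mathbf x[n]=\mathscr M_\lambda(\mathcal H_i\mathbf y[n])$. Solve these $K$ equations for the differences $x_l[n]-x_0[n]$.
2. Insert $i!$ times the resulting $i$-th divided differences into (10). This estimates $(p*x_0)[n]$ with error at most $C\delta q^{2K}<\lambda$.
3. Subtract $\sum_{v\geqslant1}p_vx_0[n-v]$ from this estimate and round to $y_0[n]+2\lambda\mathbb Z$. The result is $x_0[n]$.

The recursion must start early enough that $|g|<\lambda$. For example, $K=2$ and $q=10$ give the delays $\frac1{10},\frac1{11},\frac1{12}$ and the filters $(1,-2,1)$ and $(10,-22,12)$.

## 3 Upper Bounds for General Delays

Bringing the delays together reduces the volume occupied by the sample vectors, which helps unfolding. It also makes a fold shared by all channels harder to detect. We quantify each effect and then compare them.

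**Regular Delays.** A $K$-element set $X\subset\mathbf d$ is *$\kappa$-regular* for $S$ if

$$\left|\det[e^{\jmath\nu_k(\theta)x}]_{1\leqslant k\leqslant K,\ x\in X}\right|\geqslant\kappa V(X)\quad\text{for almost every }\theta.\tag{15}$$

This excludes resonances between delays and carriers, but allows delays to be arbitrarily close together. We verify (15) in Corollary 1. Until then, constants may also depend on $\kappa>0$.

Order $X=\{x_1,\dots,x_K\}$ in any way and take $u_i[n]=f[n+x_1,\dots,n+x_i]$. Newton's formula maps $(u_i[n])_i$ to $(f(n+x_i))_i$ by a triangular matrix of determinant $\pm V(X)$. Thus (15) says that $|\det\mathbf M|\geqslant\kappa$. The entries of $\mathbf M$ are bounded by (3), so $\|\mathbf M^{-1}\|\leqslant C$. Every real square-summable $u$ therefore comes from a unique $f_u\in\mathtt{MB}_S$, and

$$\|f_u\|_\infty\leqslant\sqrt K\|f_u\|_2\leqslant C\|u\|_2.\tag{16}$$

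Let $e_i$ be the signal whose only nonzero datum is $u_i[0]=1$. For $Y\subset\mathbf d$, put

$$R(Y)=\max_{d\in\mathbf d}\prod_{x\in Y}|d-x|.$$

**Lemma 2.** *Let $X$ be $\kappa$-regular. If $QR(X)\leqslant c$, then $\mathsf D\leqslant C$.*

*Proof.* The signal $f=2\lambda e_1$ equals $2\lambda$ on $X$ and vanishes on $n+X$ for $n\ne0$. By (16), $\|f\|_\infty\leqslant C\lambda$. The interpolation remainder formula shows that $f(n+d)$ differs from the constant value on $n+X$ by at most $\|f^{(K)}\|_\infty R(X)/K!\leqslant C\lambda R(X)$. For small $c$ this is at most $\delta$, so $f$ is a ghost. □

The next lemma is a pigeonhole argument of Minkowski type. To keep finite energy and lose only a constant factor, we use Gaussian measure, as in Gluskin [14]. We need Šidák's inequality [15]: centred jointly Gaussian variables satisfy

$$\mathbb P\Big(\bigcap_t\{|Z_t|\leqslant b_t\}\Big)\geqslant\prod_t\mathbb P(|Z_t|\leqslant b_t).$$

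It extends to countable families by taking limits.

**Lemma 3.** *Let $X$ be $\kappa$-regular and $0<4A<\lambda\mathsf D$. Consider the vectors $(f(d))_{d\in\mathbf d}$ with $f\in\mathtt{MB}_S$ and $\|f\|_\infty\leqslant2A$. Suppose they are covered by $M$ Borel sets, within each of which any two vectors agree coordinatewise to within $\delta$ modulo $2\lambda$. Then*

$$(A/\delta)^KV(X)\leqslant CM.\tag{17}$$

*In particular,*

$$\mathsf D\leqslant CQ^{\gamma-1}V(X)^{-1/K}.\tag{18}$$

*Proof.* Let $u_i[n]$, for $1\leqslant i\leqslant K$ and $0\leqslant n<N$, be independent centred Gaussians of variance $A^2$. Set all other data to zero. By (16), the variance of $f_u(t)$ satisfies

$$\sigma^2(t)=A^2\sum_{i=1}^K\sum_{n=0}^{N-1}e_i(t-n)^2\leqslant CA^2.$$

Let $\Gamma=\Lambda\cup\lceil W\rceil^{-1}\mathbb Z$. Bernstein's inequality gives $\|f\|_\infty\leqslant2\sup_\Gamma|f|$ on $\mathtt{MB}_S$. The set $\Gamma$ is a finite union of translates of $\mathbb Z$, so each $e_i$ is square-summable on it. Averaging the tails of these convergent series gives

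$$\sum_{t\in\Gamma\setminus[0,N)}\sigma^2(t)=o(N)\qquad(N\to\infty).\tag{19}$$

Put $b=\min(A,\delta/2)$. Let $\mathcal E$ be the event that $|f_u|\leqslant A$ on $\Gamma\cap[0,N)$ and $|f_u|\leqslant b$ on the rest of $\Gamma$. There are at most $CN$ constraints of the first kind, and each has probability at least $c$. A constraint of the second kind has probability at least $e^{-C'\sigma^2(t)}$, by Chebyshev's inequality for small $\sigma$ and by compactness otherwise. Here $C'$ may depend on $A$ and $b$, but not on $N$. Šidák's inequality and (19) give

$$\mathbb P(\mathcal E)\geqslant e^{-CN-o(N)}.$$

Group the points $u\in\mathcal E$ according to which covering sets contain the $N$ vectors $(f_u(n+d))_d$, $0\leqslant n<N$. Some group $\mathcal U$ has probability at least $M^{-N}\mathbb P(\mathcal E)$.

For $u,u'\in\mathcal U$, the difference $f=f_u-f_{u'}$ satisfies $|\mathscr M_\lambda(f)|\leqslant\delta$ on all of $\Lambda$, and $\|f\|_\infty\leqslant4A<\lambda\mathsf D$. It is not a ghost, so $|f|\leqslant\delta$ on $\Lambda$. By the determinant of Newton's formula, $\mathcal U$ has Lebesgue measure at most $((2\delta)^K/V(X))^N$. The Gaussian density is at most $A^{-KN}$. Hence

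$$M^{-N}e^{-CN-o(N)}\leqslant\left(\frac{(2\delta/A)^K}{V(X)}\right)^N.$$

Taking $N$-th roots and letting $N\to\infty$ proves (17).

For (18), divide $\mathbb R/2\lambda\mathbb Z$ into $\lceil2Q\rceil$ equal arcs. This gives $M\leqslant(3Q)^L$ for every $A$. Then let $A$ increase to $\lambda\mathsf D/4$. □

**Combining the Two Obstructions.** By (18), a large range needs small Vandermonde products. By Lemma 2, it also needs $R(X)$ to be at least of order $1/Q$. Fekete's inequality from the theory of transfinite diameter [16] limits how far both can hold, however the delays are clustered.

**Theorem 2.** *Let $L>K$ and $Q\geqslant3$. Suppose $S$ is admissible and every $K$-element subset of $\mathbf d$ is $\kappa$-regular for $S$. Then*

$$\mathsf D\leqslant CQ^{\gamma-1}\min\left(Q^{\frac{K-1}K},\ \mathsf G\right)^{1/2}\leqslant CQ^{\gamma-\frac{K+1}{2K}},\tag{20}$$

*where $C$ depends only on $K,L,W,\kappa$.*

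*Proof.* Let $V_k$ be the largest value of $V$ on $k$-element subsets of $\mathbf d$, with $V_1=1$. If $|Y|=k+1$, each pair in $Y$ lies in exactly $k-1$ of the sets $Y\setminus\{y\}$. Thus $\prod_{y\in Y}V(Y\setminus\{y\})=V(Y)^{k-1}$, which gives Fekete's inequality

$$V_{k+1}^{\,k-1}\leqslant V_k^{\,k+1}.\tag{21}$$

Also, if $Y$ attains $V_k$, then adjoining one delay shows that $R(Y)\leqslant V_{k+1}/V_k$.

**Bound in Terms of Bits.** Let $X$ attain $V_K$. By (21), $R(X)\leqslant V_K^{2/(K-1)}$. If $QR(X)\leqslant c$, Lemma 2 gives $\mathsf D\leqslant C$. Otherwise $V_K\geqslant cQ^{-(K-1)/2}$, and we use (18). In either case,

$$\mathsf D\leqslant CQ^{\gamma-1}Q^{\frac{K-1}{2K}}.$$

**Bound in Terms of Noise Gain.** Let $Y$ attain $V_{K-1}$. By (21), $R(Y)\leqslant V_K/V_{K-1}\leqslant V_K^{2/K}$. Extend $Y$ to a $K$-element subset of $\mathbf d$, listing $Y$ first. The associated signal $f=e_K$ is nonzero and vanishes on $\mathbb Z+Y$. For $d\in\mathbf d\setminus Y$,

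$$f(n+d)=f[n+Y,\,n+d]\prod_{x\in Y}(d-x).$$

By (3) and (5), the sequence of divided differences on the right has $\ell_2$-norm at most $C\|f\|_2$. Therefore

$$\mathsf G\geqslant c/R(Y)\geqslant cV_K^{-2/K}.\tag{22}$$

Together with (18), this gives $\mathsf D\leqslant CQ^{\gamma-1}\mathsf G^{1/2}$. □

**Corollary 1.** *Let $L>K$, $L\equiv1\pmod K$ and $Q\geqslant3$.*

*(a) For every admissible $S$,*

$$\sup_{\mathbf d\text{ a short burst}}\mathsf D(S,\mathbf d,Q)\asymp Q^{\gamma-\frac{K+1}{2K}}.$$

*(b) There is $W_0(K,L)$ such that, if $W\geqslant W_0$, then*

$$\sup_{\mathbf d\subset[0,1),\ |\mathbf d|=L}\ \ \inf_{S\text{ admissible}}\mathsf D(S,\mathbf d,Q)\asymp Q^{\gamma-\frac{K+1}{2K}}.$$

*Both upper bounds hold for every $L>K$.*

*Proof.* The lower bounds follow from Theorem 1 for large $Q$, and from $\mathsf D\geqslant1$ for bounded $Q$. For the upper bounds we verify (15). Translating $\Lambda$ does not change $\mathsf D$ or $\mathsf G$.

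For (a), translate $\mathbf d$ into $[0,\tau_0]$. Lemma 1 with $s=1$ and (3) give (15), with $\kappa=\frac12\prod_{i<K}(i!)^{-1}$.

For (b), cut the circle $\mathbb R/\mathbb Z$ at a largest gap between delays, so that $\mathbf d\subset[0,1-1/L]$. Let $\langle x\rangle$ denote the distance from $x$ to $\mathbb Z$. Each positive difference $x$ of two delays then satisfies $\langle x\rangle\geqslant x/L$.

Take the first $\binom L2+1$ odd primes, and let $\bar s$ be the largest. For two distinct primes $s,s'$ in this list, Bézout's identity gives

$$\langle x\rangle\leqslant\bar s\,\big(\langle sx\rangle+\langle s'x\rangle\big).$$

Each difference $x$ thus has $\langle sx\rangle<x/(2L\bar s)$ for at most one listed prime. There are at most $\binom L2$ differences, so some $s$ satisfies $\langle sx\rangle\geqslant x/(2L\bar s)$ for all of them.

Choose the carriers $\pm\pi s,\pm3\pi s,\dots,\pm(K-1)\pi s$. They are admissible when $W\geqslant W_0=K\pi\bar s$. The points $\nu_k(\theta)$ form an arithmetic progression of step $2\pi s$, so the determinant in (15) has modulus

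$$\prod_{x<x'}2|\sin\pi s(x'-x)|\geqslant\prod_{x<x'}4\langle s(x'-x)\rangle\geqslant\Big(\frac2{L\bar s}\Big)^{\binom K2}V(X).$$

Theorem 2 applies with $\kappa$ depending only on $K$ and $L$. □

**Range and Noise Gain.** By (20), a short burst whose range is $Z$ times $Q^{\gamma-1}$ has noise gain at least $cZ^2$. Every short burst of optimal range therefore has $\mathsf G\geqslant cQ^{(K-1)/K}$. The delays (6) meet this bound as well.

## 4 Equally Spaced Delays

We now return to the delays of [1], taking $W=\max_k|\omega_k|+\pi$.

**Proposition 1.** *Let $S$ be admissible and $\mathbf d=\{0,T_d,\dots,(L-1)T_d\}\subset[0,1)$, with $WT_d\leqslant1$.*

*(a) If $QT_d^K\leqslant c$, then $\mathsf D\leqslant C$. Consequently, for every such $\mathbf d$,*

$$\min\big(\mathsf D,\ (WT_d)^{-(L-K)}\big)\leqslant CQ^{\gamma-1}.$$

*(b) If $L=K+1$, then $\mathsf D\leqslant CQ^{1/(\sqrt{2K}-1/2)}$.*

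*Proof.* Let $X$ consist of the first $K$ delays. The determinant in (15) has modulus $\prod_{k<k'}|e^{\jmath\nu_kT_d}-e^{\jmath\nu_{k'}T_d}|$. Since $2\pi T_d\leqslant|\nu_k-\nu_{k'}|T_d\leqslant2$, each factor is at least $4T_d$. Also $V(X)\asymp T_d^{K(K-1)/2}$ and $R(X)\asymp T_d^K$. Thus $X$ is $\kappa$-regular with $\kappa=\kappa(K)$.

Lemma 2 gives the first claim of (a). If its hypothesis fails, then $T_d^{-(L-K)}\leqslant CQ^{\gamma-1}$, which gives the second.

For (b), we may assume $QT_d^K>c$. By (18), $\mathsf D$ is finite. Put $A=\lambda\mathsf D/5$. If $\|f\|_\infty\leqslant2A$, the $i$-th forward difference of $(f(lT_d))_l$ at $l=0$ has modulus at most $2A(WT_d)^i$. Modulo $2\lambda$, its possible values are covered by at most

$$C\min(Q,\ 1+\mathsf DQT_d^i)\leqslant CQ\min(1,\mathsf DT_d^i)$$

arcs of length $2^{-K}\delta$. Each sample is a combination of these differences, $0\leqslant i\leqslant K$, with nonnegative integer coefficients of sum at most $2^K$. The arcs therefore define a covering as in Lemma 3, and

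$$(\mathsf DQ)^KT_d^{K(K-1)/2}\leqslant CQ^{K+1}\prod_{i=1}^K\min(1,\mathsf DT_d^i).$$

Rearranging,

$$T_d^{-K}\prod_{i=1}^K\max(1,\mathsf DT_d^i)\leqslant CQ.\tag{23}$$

Write $\mathsf D=T_d^{-x}$ with $x\geqslant0$. The left side of (23) is $T_d^{-\Phi(x)}$, where $\Phi(x)=K+\sum_{i=1}^K\max(0,x-i)$. On $[0,K+1]$, this sum interpolates the convex function $x(x-1)/2$ linearly between the integers. Hence

$$\Phi(x)\geqslant K+\tfrac12x(x-1)\geqslant\big(\sqrt{2K}-\tfrac12\big)x.$$

The last bound on $\Phi$ persists for $x>K+1$, where $\Phi$ has slope $K\geqslant\sqrt{2K}-\frac12$. Thus (23) gives $\mathsf D^{\sqrt{2K}-1/2}\leqslant CQ$. □

**Cost of the Limit $T_d\to0$.** Part (a) shows that a range beyond a fixed constant requires $B\geqslant K\log_2(1/T_d)-O(1)$ bits. With $K+1$ channels, a range $D$ under condition (2) therefore needs at least $K\log_2D-O(1)$ bits. Harmonic delays need $\frac{2K}{K+1}\log_2D+O(1)$ bits, which is fewer than two bits per doubling of the range.

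The comparison is at equal noise gain or better. For (2) to cover a range of order $Q^{\gamma-1}$, the delay must satisfy $T_d\leqslant CQ^{-1/K}$. For large $Q$, (22) then gives $\mathsf G\geqslant cQ^{(K-1)/K}$, the order attained in Theorem 1.

**Other Decoders.** Part (b) concerns the data themselves. It therefore also limits the worst-case range of the error-mitigation and optimization procedures of [1]. Its exponent is $2/3$ for $K=2$ and below $1/2$ for $K\geqslant4$, so it is always smaller than $(K+1)/(2K)$.

## 5 Conclusions

With one folding circuit and $L=JK+1$ channels of period $\pi/\Omega$, the largest range that a short burst can unfold from $B$-bit samples has order $2^{B(2L-K-1)/(2K)}$. Harmonic delays attain it. The same order is optimal among all delays that must serve every carrier set in a sufficiently wide range.

These results are asymptotic in $B$. We have not optimized the constants or tested the design in hardware. The delays must be accurate, since a timing error $\tau$ adds up to $W\tau\|g\|_\infty$ to the noise. The quantity optimized is the range over which samples can be unfolded, and we do not claim that bursts minimize the end-to-end reconstruction error.

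Two cases remain open. When $L\not\equiv1\pmod K$, applying Theorem 1 to fewer channels leaves a gap of $((L-1)\bmod K)/K$ between the exponents of the two bounds. The converse also does not cover widely spread delays that are tuned to resonate with one particular set of carriers.
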